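# THE MINIMAX ERROR OF BYZANTINE-ROBUST WEAKLY CONVEX LEARNING OVER NON-IID DATA WITH CLOSE LOCAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust model aggregation rests on a premise: over non-IID data, the workers' gradients may disagree while their local models stay close. We determine how small the learning error can be under this premise. The costs are $\rho$-weakly convex and $M$-Lipschitz, the dimension is at least two, and the ratio $\delta$ of Byzantine to regular workers is at most $1/3$. Local models are proximal points, and the error is the squared gradient norm of the Moreau envelope, both with parameter $1/(2\rho)$. If the local models always lie within distance $h$ of a common reference, the minimax error is $\Theta(\min\{\delta^2M^2,\delta\rho Mh\})$. We also find the minimax error for smooth costs and for closeness in mean square, where one attacker can be as harmful as a constant fraction of attackers.

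The lower bound holds for all algorithms. Given exact subgradients and proximal points, it is attained by a method in which the workers test each other's gradients. When $\rho h\le\delta^2M$, the stationary points of compressed robust stochastic model aggregation (C-RSA) lose a factor $\Omega(1/\delta)$ in the worst case, for every penalty parameter. So does deterministic gradient descent with the standard robust aggregation rules, in high enough dimension.

***Index Terms***— Federated learning, Byzantine-robustness, model aggregation, lower bounds.

## 1. INTRODUCTION

In federated learning, a master node trains one model with the help of workers that keep their own data. The data are usually *non-IID*, the costs are often *non-convex*, and some workers may be *Byzantine*, meaning that they send arbitrary messages. Since an attacker can pose as a worker with unusual data, some learning error is unavoidable. Its size depends on the sense in which the regular workers resemble each other.

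Most methods aggregate gradients with a robust rule, such as Krum, median or trimmed mean [1, 2]. If the regular gradients have variance at most $G^2$ and the ratio of Byzantine to regular workers is $\delta$, the optimal squared error has order $\delta G^2$ [3, 4]. This theory now covers growing gradient dissimilarity [5, 6], compression [7] and acceleration [8].

Robust stochastic model aggregation (RSA) [9] instead ties local models together with a penalty. He, Zhu and Ling [10] introduce its compressed version, C-RSA, and motivate it by the expectation that local models remain close even when gradients are very different. For weakly convex costs, they bound a Moreau-envelope measure of the penalized problem by $O(1/\sqrt T)+O(\lambda^2b^2\gamma)$. Here $T$ counts iterations, $\lambda$ is the penalty parameter, $b$ is the number of Byzantine workers and $\gamma$ is the compression ratio. The distance $h$ between the local models does not enter this bound. One might hope that exploiting it would give a squared error proportional to $b^2h^2$ on the original problem. We show that in general no algorithm achieves this, and we identify what can be achieved.

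The closest work is [11]. For least-squares regression with isotropic features, it bounds the error by $O(\delta)$ times the variance of the workers' true models, plus sampling terms. Our lower bound shows that such a bound fails for general costs, even for translates of one convex function. The work of [12] characterizes fault tolerance through the minimizers of large sums of costs. Our hypothesis concerns individual workers, and the minimizer of a sum can lie outside the convex hull of the individual minimizers [13].

Our contributions concern weakly convex Lipschitz costs in dimension at least two, with at most a quarter of the workers being Byzantine.

**C1)** We formalize closeness of local models through proximal points and prove a lower bound for all algorithms. It can exceed the bound given by the construction of [3, 4] by an arbitrarily large factor.

**C2)** We propose cross-tested aggregation (CTA), which uses exact subgradients and proximal points. It matches the lower bound up to an absolute constant, at a dimension-free rate $O(1/\sqrt T)$.

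**C3)** We construct instances on which C-RSA with any given penalty, or deterministic gradient descent with any given standard robust rule, has a stationary point whose error is far above the optimum. The second construction needs dimension of order $1/\delta$.

## 2. PROBLEM STATEMENT

There are one master node and $K=r+b$ workers, with $1\le b\le K/4$. The set $\mathcal R$ of regular workers has size $r$, and we write $\delta=b/r\le1/3$. The master node knows $b$ but not $\mathcal R$. Regular worker $k$ holds a $\rho$-weakly convex cost $f_k:\mathbb R^d\to\mathbb R$, meaning that $f_k+\frac\rho2\|\cdot\|^2$ is convex, where $\rho>0$. The target is

$$F(x)=\frac1r\sum_{k\in\mathcal R}f_k(x).$$

Any regularization term is absorbed into the local costs.

Following [10, 14], we measure stationarity with the Moreau envelope $\hat F(x)=\min_z\{F(z)+\rho\|z-x\|^2\}$. If $z$ attains this minimum, the learning error at $x$ is

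$$\mathrm{Err}(x)=\|\nabla\hat F(x)\|^2=4\rho^2\|x-z\|^2. \tag{1}$$

We call $z$ the proximal point of $x$. Unlike [10], we apply this measure to the original cost, so that different methods can be compared.

**Definition 1 (Local model).** Fix $\theta\in(0,1/(2\rho)]$. The local model of worker $k$ at an anchor $a\in\mathbb R^d$ is

$$p_k(a)=\arg\min_y\Big\{f_k(y)+\frac1{2\theta}\|y-a\|^2\Big\}.$$

Thus $p_k(a)$ is the result of local training started from $a$, and $\theta$ sets the amount of training. Comparing functions through their proximal maps is classical in variational analysis [15].

## 3. CROSS-TESTED AGGREGATION

We first recall the two existing approaches. Robust gradient descent collects a vector $g_k^t$ from each worker, equal to $\nabla f_k(x^t)$ for regular $k$, and applies a rule $A$:

$$x^{t+1}=x^t-\alpha_tA(g_1^t,\dots,g_K^t). \tag{2}$$

C-RSA keeps a model $x_0$ at the master node and a model $x_k$ at each worker. The workers send signs of model differences on a random fraction $\gamma$ of the coordinates. Put $\nu=\gamma\lambda$. If the Byzantine workers draw their signs from a fixed distribution, C-RSA is a stochastic subgradient method for

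$$\Phi=\sum_{k\in\mathcal R}\big[f_k(x_k)+\nu\|x_k-x_0\|_1\big]-\langle w,x_0\rangle. \tag{3}$$

The attackers can realize any $w$ with $\|w\|_\infty\le b\nu$.

CTA averages gradients, but uses local models to decide which gradients to keep. If $g_j$ is a true subgradient of $f_j$ at $x$, then $p_j(x+\theta g_j)=x$. When local models are close, the other regular workers also land near $x$ from the anchor $x+\theta g_j$. They can therefore confirm $g_j$ even if their own gradients at $x$ are very different.

---

**Algorithm 1** CTA at Time $t$

**Master Node**

1. Broadcast $x^t$. Receive $g_1,\dots,g_K$ and project each onto the ball of radius $M$.
2. Broadcast the anchors $a_j=x^t+\theta g_j$ for $j=1,\dots,K$.
3. For each $j$, let $\sigma_j$ be a median of the $K$ distances reported for $a_j$.
4. Let $\mathcal W$ contain the $r$ indices with the smallest scores $\sigma_j$.
5. Set $\hat g=\frac1{|\mathcal W|}\sum_{j\in\mathcal W}g_j$ and $x^{t+1}=x^t-\alpha\hat g$.

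**Regular Worker $k$**

1. Send some $g_k\in\partial f_k(x^t)$.
2. For each anchor $a_j$, report $\|p_k(a_j)-x^t\|$.

**Byzantine Worker**

Send an arbitrary vector and report arbitrary distances.

---

Keeping the best-scoring gradients follows Multi-Krum [1], and asking workers to validate updates on their own data has been explored in, for example, [16]. The new ingredient is the proximal score.

## 4. ERROR ANALYSIS

We state the results here and prove them in Section 5. The symbols $c$ and $C$ denote positive absolute constants.

### 4.1. Assumptions

**Assumption 1 (Weak Convexity and Bounded Gradients).** *Each regular cost is $\rho$-weakly convex, $M$-Lipschitz and bounded below.*

**Assumption 2 (Smoothness).** *Each regular cost has an $L$-Lipschitz gradient, where $L\in[\rho,\infty]$. The value $L=\infty$ imposes no condition and allows non-smooth costs.*

**Assumption 3 (Close Local Models).** *Let $h>0$ and $q\in[2,\infty]$. There is a map $\bar p:\mathbb R^d\to\mathbb R^d$ such that the numbers $h_k=\sup_a\|p_k(a)-\bar p(a)\|$ satisfy*

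$$\Big(\frac1r\sum_{k\in\mathcal R}h_k^q\Big)^{1/q}\le h.$$

*For $q=\infty$, this means $\max_kh_k\le h$.*

For example, if $f_k(x)=f(x-u_k)$, one can take $h_k\le\|u_k\|$, as shown in Section 5.1. This covers linear regression with common feature and noise distributions and different true models $u_k$. If $f$ is non-smooth, the gradients can differ by order $M$ however small $h$ is.

### 4.2. The Minimax Error

Define

$$H=h\,\delta^{-1/q},\qquad Z=\min\{M,H/\theta\},\qquad P=\min\{M,LH\},$$

$$\mathcal E=\delta^2Z^2+\min\{\delta^2P^2,\ \delta\rho HP\}. \tag{4}$$

**Theorem 1 (Lower Bound).** *Let $d\ge2$. For every randomized algorithm, even with unlimited computation and communication, there are convex costs satisfying Assumptions 1–3 and an attack such that its output $\hat x$ has $\mathrm{Err}(\hat x)\ge c\,\mathcal E$ with probability at least $1/2$.*

**Theorem 2 (Convergence of CTA).** *Suppose that Assumptions 1–3 hold and $F(x^0)-\inf F\le\Delta$, where $\Delta>0$. With $\alpha=\sqrt{\Delta/(\rho M^2T)}$, under every attack CTA satisfies*

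$$\frac1T\sum_{t=0}^{T-1}\mathrm{Err}(x^t)\le8M\sqrt{\frac{\rho\Delta}T}+C\,\mathcal E. \tag{5}$$

A uniformly random iterate obeys (5) in expectation, so the minimax expected error is $\Theta(\mathcal E)$. CTA attains it without knowing $h$, $q$ or $L$.

Letting $\theta\to0$ with $h=\theta G$ and $q=2$ turns (4) into $\min\{\delta^2M^2,\delta G^2\}$. This is the known error under gradient dissimilarity, capped by the gradient bound. At the other end, $\theta=1/(2\rho)$, the first term of (4) is at most four times the second, and we obtain:

| Closeness of local models | Order of the minimax error |
|---|---|
| Uniform ($q=\infty$) | $\min\{\delta^2M^2,\ \ \delta\rho Mh,\ \ \delta^2L^2h^2,\ \ \delta\rho Lh^2\}$ |
| Mean square ($q=2$) | $\min\{\delta^2M^2,\ \ \sqrt\delta\,\rho Mh,\ \ \delta L^2h^2,\ \ \rho Lh^2\}$ |

In each row, the first and third entries correspond to bounds on the gradient dissimilarity. The second and fourth entries describe new behavior.

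For non-smooth costs and small $h$, the squared error is *linear* in $h$. It grows like $b$ or $\sqrt b$, rather than $b^2$.

For $q=2$, $L\ge K\rho$ and $M\ge\sqrt K Lh$, the error has order $\rho Lh^2$ for all $1\le b\le K/4$. A single attacker is then as harmful as a quarter of the network, up to a constant.

Testing costs $K$ broadcast vectors and $K$ proximal computations per worker. For $q=\infty$ and known $h$, it can be done rarely.

**Corollary 1 (Infrequent Tests).** *In the setting of Theorem 2, let $q=\infty$ and modify CTA as follows. Initially $\mathcal W$ contains all workers. After receiving the gradients, the master node runs the test with probability $\pi$, using a fresh coin. In place of step 4, it permanently removes every tested worker with $\sigma_j>2h$. Then (5) holds in expectation with the additional term $8\delta M^2/(\pi T)$.*

With $\pi=1/\sqrt T$, the rate remains $O(1/\sqrt T)$, and the expected number of iterations with a test is $\sqrt T$.

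The minimax error is also unchanged if closeness is required only anchor by anchor.

**Proposition 1.** *Replace Assumption 3 by the weaker condition that $\big(\frac1r\sum_{k\in\mathcal R}\|p_k(a)-\bar p(a)\|^q\big)^{1/q}\le h$ for every $a$. Under Assumptions 1 and 2, an algorithm with unlimited computation and communication attains $\mathrm{Err}(\hat x)\le C\,\mathcal E$.*

We do not know whether Proposition 1 has an efficient counterpart for $q<\infty$. Our upper bounds also do not treat stochastic gradients or compressed messages. Theorem 1 applies to algorithms that use either.

### 4.3. Limits of Gradient Aggregation and Model Aggregation

In this subsection $q=\infty$, so that $H=h$. Call a deterministic rule $A$ *standard*, with constant $\Lambda\ge1$, if it is continuous or translation-equivariant, and

$$\|A(g_1,\dots,g_K)-g_1\|\le\Lambda\max_{j,k}\|g_j-g_k\|.$$

By the robustness bounds in [4], median, trimmed mean, geometric median and Krum are standard with $\Lambda=O(1)$ when $b\le K/4$. The same holds after nearest neighbor mixing.

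**Theorem 3 (Gradient Aggregation).** *Let $d\ge\lceil K/b\rceil$ and let $A$ be standard. There are differentiable convex costs satisfying Assumptions 1–3 and an attack such that iteration (2), started at $0$ with any step sizes, never moves, while*

$$\mathrm{Err}(0)\ge\frac{\delta^2P^2}{400\Lambda^2}.$$

**Theorem 4 (C-RSA).** *Let $d\ge2$. For every $\nu=\gamma\lambda>0$, there are convex costs satisfying Assumptions 1–3 and a vector $w$ with $\|w\|_\infty\le b\nu$ such that (3) has a minimizer, and all its stationary points satisfy*

$$\mathrm{Err}(x_0)\ge c\min\{\delta^2P^2,\ \rho hP\}.$$

To compare, take $L=\infty$, $\theta=1/(2\rho)$ and $\rho h\le\delta^2M$. The minimax error then has order $\delta\rho Mh$. C-RSA incurs $\Omega(\rho Mh)$ for every $\lambda$ and $\gamma$, and the rules listed above incur $\Omega(\delta^2M^2)$. Both exceed the optimum by a factor $\Omega(r/b)$.

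## 5. PROOFS

### 5.1. Preliminaries

Let $f$ satisfy Assumption 1 and have local model $p$. We use the following standard facts; see [14]. Subgradients have norm at most $M$, and

$$\langle g-s,y-z\rangle\ge-\rho\|y-z\|^2\quad\text{for }g\in\partial f(y),\ s\in\partial f(z), \tag{6}$$

$$y=p(a)\iff(a-y)/\theta\in\partial f(y). \tag{7}$$

If $z$ is the proximal point of $x$, the sum rule gives $s_k\in\partial f_k(z)$ with

$$\frac1r\sum_{k\in\mathcal R}s_k=2\rho(x-z). \tag{8}$$

Hence $\|x-z\|\le M/(2\rho)$. For differentiable $F$, it also follows that

$$\sqrt{\mathrm{Err}(x)}=\|\nabla F(z)\|=2\rho\|x-z\|. \tag{9}$$

Write two anchors as $a=y+\theta g$ and $a'=y'+\theta g'$, where $y=p(a)$ and $y'=p(a')$. By (6) and (7),

$$\|a-a'\|^2\ge(1-2\theta\rho)\|y-y'\|^2+\theta^2\|g-g'\|^2\ge\theta^2\|g-g'\|^2.$$

Thus $a\mapsto a-p(a)$ is nonexpansive. The translate $f(\cdot-u)$ has local model $p(a-u)+u$, and therefore

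$$\|p(a-u)+u-p(a)\|\le\|u\|. \tag{10}$$

### 5.2. Proof of Theorem 1

The construction is a lever. A few translated workers move the solution by about $H$ in the second coordinate. A coupling term turns this into a much larger move in the first coordinate.

Let $\phi$ and $\psi$ be the convex nonnegative functions with $\phi(0)=\psi(0)=0$ and

$$\phi'(t)=\max\{-1,\min\{t,1\}\},\qquad\psi'(t)=\max\{-1,\min\{t,0\}\}.$$

For $\tau\in(0,1/3]$, put

$$\eta=\frac{\tau P}{16},\qquad\kappa=\min\Big\{1,\sqrt{\rho H/\eta}\Big\},\qquad\varepsilon=\frac{\kappa\eta}5.$$

Use the rescaled coordinates $u(x)=5\kappa\langle e_1,x\rangle/H$ and $v(x)=5\langle e_2,x\rangle/H$, where $e_i$ are the standard basis vectors. Define

$$f(x)=\frac H5\Big[\eta\,\phi(u-v)+\eta\,\phi(v)+\frac P8\,\psi(v)\Big],\qquad f^+(x)=f(x-He_2). \tag{11}$$

The translation replaces $v$ by $v-5$. The nonzero partial derivatives of $f$ are

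$$\partial_1f=\kappa\eta\,\phi'(u-v),\qquad\partial_2f=-\eta\,\phi'(u-v)+\eta\,\phi'(v)+\frac P8\psi'(v). \tag{12}$$

Both costs are convex and nonnegative. Their gradients have norm at most $3\eta+P/8\le3P/16\le M$, and are Lipschitz with constant at most $(5/H)(3P/16)\le L$. By (10), their local models differ by at most $H$.

**Lemma 1.** *For $F=f$, the inequality $\mathrm{Err}(x)<\varepsilon^2$ implies $u(x)<5/2$. For $F=(1-\tau)f+\tau f^+$, it implies $u(x)>5/2$. Moreover, $\varepsilon^2\ge\min\{\tau^2P^2,\tau\rho HP\}/6400$.*

*Proof.* Suppose that $\mathrm{Err}(x)<\varepsilon^2$, and let $z$ be the proximal point of $x$. Put

$$U=\partial_1F(z)/\kappa,\qquad V=U+\partial_2F(z).$$

By (9), $|U|<\eta/5$ and $|V|<2\eta/5$. We now apply (12) at $z$.

For $F=f$, we would have $V=\eta$ if $v\ge1$, and $U=\eta$ if $u-v\ge1$. Hence $u(z)<2$.

For the mixture, we would have $V\le\eta-\tau P/8=-\eta$ if $v\le4$, and $U\le-(1-2\tau)\eta\le-\eta/3$ if $u-v\le-1$. Hence $u(z)>3$.

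By (9) again,

$$|u(x)-u(z)|\le\frac{5\kappa}H\cdot\frac\varepsilon{2\rho}=\frac{\kappa^2\eta}{2\rho H}\le\frac12.$$

This proves both implications. The last claim follows from $\varepsilon^2=\min\{\eta^2,\rho H\eta\}/25$. ∎

We now use the indistinguishability argument of [3, 4]. Take $\tau=\delta$. Assign $f^+$ to $b$ workers and $f$ to the others, and let every worker follow the algorithm.

In the first scenario, the holders of $f^+$ are Byzantine, so $F=f$. In the second, $b$ holders of $f$ are Byzantine, so $F=(1-\delta)f+\delta f^+$. Assumption 3 holds in both, with $\bar p$ the local model of $f$, because $\delta^{1/q}H=h$.

The output has the same distribution in the two scenarios. By Lemma 1, no point has error below $\varepsilon^2$ in both. In one scenario, the error is therefore at least $\varepsilon^2$ with probability at least $1/2$. This gives the second term of (4).

The first term comes from the usual linear tilt. Replace the two costs by

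$$\tilde f(x)=\frac{M^2}{4\rho}\,\phi\Big(\frac{2\rho\langle e_1,x\rangle}M\Big),\qquad\tilde f^+(x)=\tilde f(x)-\frac Z2\langle e_1,x\rangle. \tag{13}$$

Both are convex, $M$-Lipschitz, bounded below and $\rho$-smooth. The tilt shifts the anchor by $\theta Z/2\le H$. Since proximal maps of convex functions are nonexpansive, the local models differ by at most $H$.

Suppose that a point has error below $\tilde\varepsilon^2$ in both scenarios. By (9), its two proximal points satisfy

$$\|z-z'\|<\tilde\varepsilon/\rho,\qquad|\partial_1\tilde f(z)|<\tilde\varepsilon,\qquad|\partial_1\tilde f(z')-\delta Z/2|<\tilde\varepsilon.$$

Smoothness gives $\delta Z/2<3\tilde\varepsilon$, which is false for $\tilde\varepsilon=\delta Z/6$. Choosing the construction with the larger bound proves the theorem. ∎

### 5.3. Proofs of the Upper Bounds

The next lemma shows that a vector passing the test nearly obeys (6), even when it is far from every subgradient at $y$. For $\ell>0$ and $D\ge0$, define

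$$\Psi(\ell,D)=2\min\{M,\ell/\theta\}\,D+3\min\{M,L\ell\}\min\{\ell,D\}.$$

**Lemma 2.** *Let $f$ satisfy Assumptions 1 and 2 and have local model $p$. Suppose that $\|g\|\le M$ and $\|p(y+\theta g)-y\|\le\ell$. Then, for all $z$ and $s\in\partial f(z)$, with $D=\|y-z\|$,*

$$\langle g-s,y-z\rangle\ge-\rho D^2-\Psi(\ell,D).$$

*Proof.* Put $e=p(y+\theta g)-y$. By (7), $\tilde g=g-e/\theta$ belongs to $\partial f(y+e)$. Hence

$$\|e\|/\theta=\|g-\tilde g\|\le\min\{2M,\ell/\theta\},\qquad\rho\|e\|\le M.$$

Suppose first that $D\le\ell$. Any $s_y\in\partial f(y)$ satisfies $\|g-s_y\|\le\|e\|/\theta+\min\{2M,L\ell\}$. Applying (6) to $s_y$ and $s$ proves the claim.

Now let $D>\ell$, and put $\omega=\tilde g-s+\rho(y+e-z)$. The function $f+\frac\rho2\|\cdot\|^2$ is convex and $2L$-smooth. Cocoercivity gives $\langle\omega,y+e-z\rangle\ge\|\omega\|^2/(2L)$, where the right side is zero if $L=\infty$. Therefore

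$$\langle\omega,y-z\rangle\ge\frac{\|\omega\|^2}{2L}-\|\omega\|\|e\|.$$

The right side is at least $-L\ell^2/2$. It is also at least $-(3M+\rho D)\|e\|$, because $\|\omega\|\le3M+\rho D$. Thus

$$\langle\omega,y-z\rangle\ge-3\min\{M,L\ell\}\,\ell-\rho D\|e\|.$$

Finally, $g-s=\omega-\rho(y-z)+(1/\theta-\rho)e$. Taking the inner product with $y-z$ proves the claim. ∎

We need two estimates on $\Psi$. First, by Assumption 3 and the power mean inequality, every set $J$ of at most $b$ regular workers satisfies

$$\sum_{k\in J}h_k^2\le bH^2. \tag{14}$$

Since $\Psi(t\ell,D)\le t^2\Psi(\ell,D)$ for $t\ge1$, it follows that

$$\sum_{k\in J}\Psi(2h_k+2H,D)\le8\sum_{k\in J}\Big(1+\frac{h_k^2}{H^2}\Big)\Psi(H,D)\le16b\,\Psi(H,D). \tag{15}$$

Second, Young's inequality gives

$$16\delta\,\Psi(H,D)=32\delta ZD+48\delta P\min\{H,D\}\le\frac{\rho D^2}2+\frac{2304\,\mathcal E}\rho. \tag{16}$$

**Proof of Theorem 2.** Fix an iteration and write $x=x^t$. Take $z$ and $s_k$ from (8), and put $D=\|x-z\|$.

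By (14), fewer than $b$ regular workers have $h_k>H$. The regular workers with $h_k\le H$ thus number more than $K-2b\ge K/2$. Every median lies between their smallest and largest reports, so

$$\big|\sigma_j-\|\bar p(a_j)-x\|\big|\le H\quad\text{for all }j. \tag{17}$$

For regular $k$, (7) gives $p_k(a_k)=x$, and hence $\sigma_k\le h_k+H$.

Because $|\mathcal W|=r$, we can match the retained Byzantine workers one to one with the discarded regular workers. If $j$ is matched with $k$, then $\sigma_j\le\sigma_k$. By (17),

$$\|p_k(a_j)-x\|\le h_k+\sigma_j+H\le2h_k+2H.$$

Lemma 2, applied to $f_k$, yields

$$\langle g_j-s_k,x-z\rangle\ge-\rho D^2-\Psi(2h_k+2H,D).$$

For each retained regular worker, (6) gives $\langle g_k-s_k,x-z\rangle\ge-\rho D^2$. Averaging these $r$ inequalities and using (8), (15) and (16), we obtain

$$\langle\hat g,x-z\rangle\ge\rho D^2-16\delta\,\Psi(H,D)\ge\frac{\rho D^2}2-\frac{2304\,\mathcal E}\rho. \tag{18}$$

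The remaining step is the descent argument of [14]. Since $\|\hat g\|\le M$,

$$\hat F(x^{t+1})\le F(z)+\rho\|x^{t+1}-z\|^2\le\hat F(x^t)-2\rho\alpha\langle\hat g,x-z\rangle+\rho\alpha^2M^2.$$

Together with (1) and (18), this gives

$$\mathrm{Err}(x^t)\le\frac4\alpha\big[\hat F(x^t)-\hat F(x^{t+1})\big]+4\rho\alpha M^2+C\,\mathcal E.$$

Summing over $t$ and using $\inf F\le\hat F\le F$ proves (5). ∎

**Proof of Corollary 1.** Here $H=h$. Regular workers have scores at most $2h$, so $\mathcal R\subseteq\mathcal W$ at all times.

Call a vector $g_j$ *bad* if $\|\bar p(a_j)-x\|>3h$. By (17), a test removes the sender of every bad vector. Each Byzantine worker therefore sends at most $1/\pi$ bad vectors in expectation before removal.

By (6) and (8), the mean of $\langle g_k,x-z\rangle$ over $\mathcal R$ is at least $\rho D^2$. For a Byzantine vector that is not bad, apply Lemma 2 with $\ell=4h$ to every regular cost and average. This gives $\langle g_j,x-z\rangle\ge\rho D^2-16\Psi(h,D)$. For a bad vector, $D\le M/(2\rho)$ gives $\langle g_j,x-z\rangle\ge-MD\ge\rho D^2-M^2/\rho$.

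If $n_t$ bad vectors are used at time $t$, then (18) holds with the additional term $-n_tM^2/(\rho r)$. The bound on $\mathrm{Err}(x^t)$ increases by $8n_tM^2/r$. The claim follows from $\mathbb E\sum_tn_t\le b/\pi$. ∎

**Proof of Proposition 1.** As in the exhaustive method of [12], every worker reports its whole cost function. The master node chooses a set $\mathcal W$ of $r$ reports that satisfy the hypotheses. Such a set exists because $\mathcal R$ is one. Their average $F'$ is bounded below, so the master node can output a point $x$ whose error for $F'$ is at most $\mathcal E$.

Let $z$ and $z'$ be the proximal points of $x$ for $F$ and $F'$, with subgradients $s_k$ and $s_j'$ as in (8). Put

$$y=\frac{z+z'}2,\qquad D=\|y-z\|,\qquad I=\mathcal R\cap\mathcal W.$$

Then $|I|\ge2r/3$. By (7), the continuous map

$$g\mapsto\frac1{|I|}\sum_{k\in I}\frac{y+\theta g-p_k(y+\theta g)}\theta$$

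sends the ball of radius $M$ into itself. Let $g$ be a fixed point, which exists by Brouwer's theorem. At the anchor $a=y+\theta g$, the local models indexed by $I$ have mean $y$.

It follows that $\|\bar p(a)-y\|\le rh/|I|\le2H$. Thus each regular worker satisfies

$$\|p_k(a)-y\|\le\|p_k(a)-\bar p(a)\|+2H.$$

The deviations $\|p_k(a)-\bar p(a)\|$ obey (14) and (15) in place of $h_k$. The same statements hold for $\mathcal W$ with its own reference map.

Match each $k\in\mathcal R\setminus I$ with a distinct $j\in\mathcal W\setminus I$. Apply Lemma 2 to $(f_k,z)$ and to $(f_j,z')$, using the same pair $(y,g)$. Since $y-z'=-(y-z)$, adding the two inequalities bounds $\langle s_j'-s_k,y-z\rangle$ below by $-2\rho D^2$ minus the two $\Psi$ terms. For $k\in I$, (6) gives $\langle s_k'-s_k,y-z\rangle\ge-2\rho D^2$.

By (8), the average of these $r$ inner products equals $-4\rho D^2$. Hence (15) gives $2\rho D^2\le32\delta\,\Psi(H,D)$, and (16) gives $\rho^2D^2\le C\mathcal E$. Finally, $\sqrt{\mathrm{Err}(x)}\le\sqrt{\mathcal E}+4\rho D$. ∎

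### 5.4. Proof of Theorem 3

*Choosing the messages.* Split the workers into $m=\lceil K/b\rceil$ nonempty groups of size at most $b$, and let $i(k)$ be the group of worker $k$. Put $\mu=P/(6\Lambda)$ and $v_k=\mu(e_{i(k)}-e_{i(1)})$. The map

$$\xi\mapsto\xi-A(v_1+\xi,\dots,v_K+\xi)$$

takes values in the ball of radius $\sqrt2\Lambda\mu$. It is continuous if $A$ is continuous, and constant if $A$ is translation-equivariant. It therefore has a fixed point $\xi$. The vectors $g_k=v_k+\xi$ satisfy

$$A(g_1,\dots,g_K)=0,\qquad\|g_k\|\le3\Lambda\mu=P/2.$$

*Choosing the attackers.* Write $g_k=\mu e_{i(k)}-y$ for a common vector $y$. Let $Q_i$ be the convex hull of the vectors outside group $i$, and let $\varepsilon=\max_i\mathrm{dist}(0,Q_i)$.

Every point of $Q_i$ has $i$th coordinate $-y_i$, so $|y_i|\le\varepsilon$. Its first $m$ coordinates sum to $\mu-\sum_{j\le m}y_j$, so this number is at most $\sqrt m\,\varepsilon$. Hence $\mu\le2m\varepsilon$. Since $m\le1/\delta+2\le5/(3\delta)$,

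$$\varepsilon\ge\frac{\delta P}{20\Lambda}.$$

Fix $i$ attaining the maximum. Declare $b$ workers Byzantine, including all of group $i$, and let them always send their vectors $g_k$.

*Choosing the costs.* Put $L'=P/(2h)\le L/2$. Let $\chi$ be the Moreau envelope, with parameter $2/\rho$, of $M/2$ times the distance to the ball of radius $h+M/\rho$ about the origin. This function is convex, $(M/2)$-Lipschitz and $(\rho/2)$-smooth. It vanishes on that ball and is at least $M\|x\|/2$ minus a constant. Define

$$f(x)=\max_{g\in Q_i}\Big\{\langle g,x\rangle-\frac{\|g\|^2}{2L'}\Big\}+\chi(x),\qquad f_k(x)=f(x+g_k/L').$$

The gradient of the maximum is the projection of $L'x$ onto $Q_i$. That term is therefore convex, $(P/2)$-Lipschitz and $L'$-smooth, so Assumptions 1 and 2 hold. Assumption 3 follows from (10) and $\|g_k/L'\|\le h$.

For regular $k$, we have $g_k\in Q_i$ and hence $\nabla f_k(0)=g_k$. Iteration (2) thus stays at $0$. The proximal point $z$ of $0$ has norm at most $M/(2\rho)$. Every $\nabla f_k(z)$ therefore lies in $Q_i$, and so does $\nabla F(z)$. By (9), $\mathrm{Err}(0)\ge\varepsilon^2$. ∎

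### 5.5. Proof of Theorem 4

Take the construction (11) with $H=h$ and $\tau=\lfloor r/3\rfloor/r\in[1/5,1/3]$. Then $P/80\le\eta\le P/48$.

*Case 1: $\nu<\eta$.* Give $f^+$ to $\tau r$ regular workers and $f$ to the others, and let $w=0$. The function $\Phi$ is coercive in the first two coordinates of the models, and is minimized over the other coordinates by setting them to zero. It therefore has a minimizer. At any stationary point,

$$\sum_{k\in\mathcal R}\nabla f_k(x_k)=0,\qquad\|\nabla f_k(x_k)\|_\infty\le\nu,$$

and $\partial_1f_k(x_k)=\nu>0$ whenever $u(x_k)<u(x_0)$.

Suppose that $u(x_0)\ge1$, and consider a worker with $u=u(x_k)\ge u(x_0)$. Let $v$ equal $v(x_k)$ if the worker holds $f$, and $v(x_k)-5$ if it holds $f^+$. If $v\ge u$, then (12) gives $\partial_2f_k(x_k)\ge\eta>\nu$, which is impossible. Hence $v<u$, and (12) gives $\partial_1f_k(x_k)>0$.

All the derivatives $\partial_1f_k(x_k)$ are then positive, which contradicts their zero sum. So $u(x_0)<1$, and Lemma 1 yields $\mathrm{Err}(x_0)\ge c\min\{P^2,\rho hP\}$.

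*Case 2: $\nu\ge\eta$.* Give every regular worker the cost $\tilde f$ from (13), and let $w=b\eta e_1$. Then

$$\Phi=\sum_{k\in\mathcal R}\big[\tilde f(x_k)-\delta\eta\langle e_1,x_k\rangle\big]+\sum_{k\in\mathcal R}\big[\nu\|x_k-x_0\|_1+\delta\eta\langle e_1,x_k-x_0\rangle\big].$$

Since $\delta\eta<\nu$, the second sum is nonnegative and vanishes only at consensus. Since $\delta\eta<M/2$, each term of the first sum attains its minimum. The function $\Phi$ is convex, so its stationary points are exactly the consensus points with $\partial_1\tilde f(x_0)=\delta\eta$.

By (9) and $\rho$-smoothness, $\delta\eta=\|\nabla\tilde f(x_0)\|\le\frac32\sqrt{\mathrm{Err}(x_0)}$. Hence $\mathrm{Err}(x_0)\ge c\,\delta^2P^2$. ∎
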